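\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\renewcommand{\i}{{\mathrm{i}}}
\renewcommand{\d}{{\mathrm{d}}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Ear}{\mathbb{E}_{\mathrm{ar}}}
\newcommand{\Par}{\mathbb{P}_{\mathrm{ar}}}
\newcommand{\Esp}{\mathbb{E}_{\mathrm{Sp}}}
\newcommand{\Eeu}{\mathbb{E}_{\mathrm{eu}}}
\newcommand{\Ega}{\mathbb{E}_{\mathrm{ga}}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Barnes G-function and quadratic $L$-functions]{The Barnes G-function in the complex moments and large deviations of quadratic $L$-functions over $\mathbb{F}_q(t)$, for large $q$}
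\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $L$ be the central value of the $L$-function of the curve $y^2=d(t)$, where $d$ is a random monic squarefree polynomial of degree $2g+1$ over $\mathbb{F}_q$, $q$ odd. For $\Re z>0$, and for $q$ and $g$ larger than a constant depending on $z$, we prove the Keating--Snaith formula for $\mathbb{E}[L^z]$ with an error $O_z(q^{-c\Re z}+1/g)$ relative to the absolute moment, where $c>0$ is absolute. No relation between $q$ and $g$ is required. For fixed $q$ this error is small but does not tend to $0$; for large real $z$ it is small enough to detect the arithmetic factor. We also obtain precise upper large deviations for $\log L$, in which the Barnes function is the correction to the Gaussian tail, when $q$ and $g$ tend to infinity in any manner. Finally, we prove mod-Gaussian convergence of $\log L$, given $L>0$, when $g\to\infty$ and $\log q/\log g\to\infty$.
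\end{abstract}
\maketitle

\section{Introduction, motivation and main results}

The Barnes function is the entire function
\[
G(1+z)=(2\pi)^{z/2}e^{-((1+\gamma)z^2+z)/2}\prod_{n\geq1}\Big(1+\frac zn\Big)^ne^{-z+z^2/(2n)}.
\]
Nikeghbali and Yor \cite{NY} showed that its reciprocal is a limit of renormalized Mellin transforms. If the $\gamma_j$ are independent gamma variables with parameters $j$, then for $\Re z>-1$
\begin{equation}\label{NY}
N^{-z^2/2}\,\mathbb{E}\exp\Big(z\sum_{j\leq N}(\log\gamma_j-\mathbb{E}\log\gamma_j)\Big)\longrightarrow\frac{(2\pi/e)^{z/2}}{G(1+z)}.
\end{equation}
This type of limit was later named mod-Gaussian convergence \cite{JKN}. The purpose of (\ref{NY}) was to give a probabilistic meaning to the Barnes factor in the moment conjectures for $L$-functions. For symplectic matrices, that factor is again the reciprocal of a single Barnes function.

\begin{prop}[Keating--Snaith \cite{KS}; see also \cite{KN}]\label{KS}
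Let $\Theta$ be Haar distributed in $USp(2g)$, and $Z=\det(1-\Theta)$. For $\Re z>-3/2$,
\[
M_g(z):=\mathbb{E}[Z^z]=4^{gz}\prod_{j=1}^g\frac{\Gamma(1+g+j)\,\Gamma(\frac12+z+j)}{\Gamma(\frac12+j)\,\Gamma(1+z+g+j)}.
\]
Hence, by Stirling's formula for $G$, locally uniformly in $z$,
\[
M_g(z)=M(z)\,g^{z(z+1)/2}\big(1+O(1/g)\big),\qquad M(z)=2^{-z^2/2}\Big(\frac\pi2\Big)^{z/2}\frac{G(3/2)}{G(3/2+z)}.
\]
\end{prop}

The corresponding arithmetic family is the following. Let $q$ be an odd prime power, and let $d\in\mathbb{F}_q[t]$ be uniformly distributed among the monic squarefree polynomials of degree $2g+1$. We write $\Par$ and $\Ear$ for this probability and its expectation. By Weil's theorem, the character $\chi_d=(d/\cdot)$ satisfies $L(s,\chi_d)=\det(1-q^{1/2-s}\Theta_d)$ for a conjugacy class $\Theta_d$ in $USp(2g)$. Put $L=L(1/2,\chi_d)\geq0$. The Keating--Snaith conjecture for this family (see \cite{AK}) is that, for fixed $q$ and $g\to\infty$,
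\begin{equation}\label{conj}
\Ear[L^z]\sim A_q(z)M(z)\,g^{z(z+1)/2}.
\end{equation}
The arithmetic factor is a product over monic irreducible $P$, with $|P|=q^{\deg P}$:
\[
A_q(z)=\prod_P\frac{(1-|P|^{-1})^{z(z+1)/2}}{1+|P|^{-1}}\left(\frac{(1-|P|^{-1/2})^{-z}+(1+|P|^{-1/2})^{-z}}2+\frac1{|P|}\right).
\]

The first four moments were obtained in \cite{AK1,F1,F2}. Bergstr\"om, Diaconu, Petersen and Westerland \cite{BDPW}, together with Miller, Patzt, Petersen and Randal-Williams \cite{MPPRW}, proved (\ref{conj}) for every positive integer $z$ and $q\geq q_0(z)$. Wang \cite{W} extended their method to ratios whose denominators stay away from the critical line. These results concern integer powers, and at integers $G$ is only a product of factorials.

For complex $z$, the published asymptotic results that we know of \cite{JKN,KN} rest on Deligne's equidistribution theorem \cite{KaSa}. They let $q\to\infty$ first, and the effective forms of that theorem have constants exponential in $g$. For fixed $q$, the central limit theorem for $\log L$ in \cite{DL} needs a hypothesis on the low-lying zeros. In the case of $\zeta$, Radziwi\l\l{} \cite{R} conjectured that the moment constant is also the exact correction to the Gaussian tail. Upper bounds of the right order are proved in \cite{AB}, and the statement for random matrices in \cite{FMN}.

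We have two goals:
\begin{itemize}
\item to prove (\ref{conj}) for complex exponents, with an error which is a negative power of $q$ uniformly in the genus;
\item to exhibit the Barnes function in the distribution of $L$ itself.
\end{itemize}

\begin{thm}\label{moments}
There is an absolute constant $c>0$ with the following property. Let $0<\lambda_0\leq\Lambda$, and let $q$ and $g$ exceed a constant depending on $\lambda_0,\Lambda$. If $\lambda=\Re z\geq\lambda_0$ and $|z|\leq\Lambda$, then
\[
\Ear[L^z]=M_g(z)\big(A_q(z)+O(q^{-1/16}g^{-1})\big)+O\big(q^{-c\lambda_0}g^{\lambda(\lambda+1)/2}\big),
\]
with implied constants depending only on $\lambda_0,\Lambda$.
\end{thm}

Thus, for real $\lambda>0$ and fixed large $q$, all limit points of $\Ear[L^\lambda]/M_g(\lambda)$ lie within $O_\lambda(q^{-c\lambda})$ of
\[
A_q(\lambda)=1-\frac{\lambda(\lambda+1)(\lambda^2-\lambda+6)}{12\,q}+O_\lambda(q^{-2}).
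\]
If $\lambda>m/c$, this confirms the expansion of the arithmetic factor up to and including the term in $q^{-m}$.

The next result concerns the law of $\log L$ in windows of bounded length, which real moment asymptotics do not determine. Near $(\lambda+\frac12)\log g$, this law is close to the Gaussian law with mean $\frac12\log g$ and variance $\log g$, multiplied by $A_q(\lambda)M(\lambda)$.

\begin{thm}\label{local}
Let $\lambda>0$ and $v=(\lambda+\frac12)\log g$.
\begin{enumerate}
\item Let $\psi(x)=\int\widehat\psi(\tau)e^{\i\tau x}\d\tau$ with $\widehat\psi\in C_c^2(\mathbb{R})$. For $q,g$ large in terms of $\lambda,\psi$,
\[
\frac{\sqrt{2\pi\log g}}{g^{\lambda(\lambda+1)/2}}\,\Ear\big[L^\lambda\psi(\log L-v)\big]=A_q(\lambda)M(\lambda)\int\psi+O_{\lambda,\psi}\Big(q^{-c\lambda}+\frac1{\sqrt{\log g}}\Big).
\]
\item Let $0<a<b\leq\infty$. As $q$ and $g$ tend to infinity in any manner,
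\[
\Par\Big(a\leq\frac L{g^{\lambda+1/2}}\leq b\Big)\sim M(\lambda)\,\frac{a^{-\lambda}-b^{-\lambda}}\lambda\,\frac{g^{-\lambda^2/2}}{\sqrt{2\pi\log g}}.
\]
\end{enumerate}
\end{thm}

Lastly we reach the imaginary axis, and obtain an arithmetic limit theorem of the form (\ref{NY}).

\begin{thm}\label{modg}
Let $\mathcal{K}\subset\{\Re z\geq0\}$ be compact. There are $C,c'>0$ such that
\[
\big|\Ear[L^z;\,L>0]-M_g(z)\big|\leq Cg^Cq^{-c'}\qquad(z\in\mathcal{K},\ q,g\geq C).
\]
Consequently, if $g\to\infty$ and $\log q/\log g\to\infty$, then locally uniformly on $\{\Re z\geq0\}$,
\[
g^{-z(z+1)/2}\,\Ear[L^z;\,L>0]\longrightarrow2^{-z^2/2}\Big(\frac\pi2\Big)^{z/2}\frac{G(3/2)}{G(3/2+z)}.
\]
\end{thm}

\begin{rem}
We do not prove (\ref{conj}) itself for fixed $q$ and non-integer $z$. Also, for $z=\lambda+\i\tau$ the main term in Theorem \ref{moments} is smaller than the absolute moment by a factor $g^{-\tau^2/2}$. So for $\tau\neq0$ it dominates the error only when $q$ exceeds a power of $g$.
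\end{rem}

Here is the plan of the paper.
\begin{itemize}
\item In Section 2 we deduce from \cite{BDPW,MPPRW} that, on representations of dimension at most $q^{cg}$, the law of $\Theta_d$ acts as Haar measure times a polynomial of Edgeworth type. The idea of correcting Haar measure so as to reproduce a random Euler product appears in Sawin's model \cite{Sa}.
\item In Section 3 we approximate $Z^z$ by such representations, with error $q^{-c\Re z}$ times a majorant. The majorant is averaged by a localized form of the method of Soundararajan \cite{So} and Harper \cite{H}.
\item In Section 4 we show that the terms of high order in the Edgeworth polynomial are negligible, by an orthogonality argument based on the rank of partitions. We then prove the three theorems.
\end{itemize}

\section{Haar measure, random Euler products and homological stability}

\subsection{Gaussian traces and symplectic characters}
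Let $e^{\pm\i\theta_k}$, with $\theta_k\in[0,\pi]$ and $k\leq g$, be the eigenvalues of $\Theta\in USp(2g)$, and put $\xi_n=-\operatorname{Tr}\Theta^n$. We write $\Esp$ for the Haar average. A \emph{polynomial} is an element of $\mathbb{C}[\xi_1,\xi_2,\dots]$, where $\xi_n$ has weight $n$. For a partition $\nu$, let $\xi^\nu=\prod_i\xi_{\nu_i}$.

Let $s_\mu(\xi)$ be the Schur function with power sums $p_n=-\xi_n$; we refer to \cite{Mac} for symmetric functions. By Frobenius' formula,
\begin{equation}\label{frob}
\xi^\nu=\sum_{|\mu|=|\nu|}a_{\nu\mu}s_\mu(\xi),\qquad|a_{\nu\mu}|\leq f^\mu,
\end{equation}
where $f^\mu$ is the number of standard tableaux of shape $\mu$. The \emph{rank} of $\mu$ is $\#\{i:\mu_i\geq i\}$. A standard tableau of rank at most $r$ is determined by listing, for each entry, its row if it lies on or above the diagonal and its column otherwise. Hence
\begin{equation}\label{rank}
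\sum_{|\mu|=n,\ \operatorname{rank}\mu\leq r}f^\mu\leq(2r)^n.
\end{equation}

Under $\Ega$, let the $\xi_n$ be independent Gaussian variables with variance $n$ and mean $\mathbf{1}_{2\mid n}$. We write $\|\cdot\|_p$ for the associated norms, and $\|\cdot\|=\|\cdot\|_2$. With $\langle c,\xi\rangle=\sum c_n\xi_n/n$,
\[
\Phi(c):=\Ega e^{\langle c,\xi\rangle}=\exp\sum_n\frac{c_n^2+c_{2n}}{2n}.
\]
The Wick map is the linear map defined by $\wick{e^{\langle c,\xi\rangle}}=e^{\langle c,\xi\rangle}/\Phi(c)$. It commutes with translations, and it is multiplicative on polynomials in disjoint sets of variables. Put $\spc_\mu=\wick{s_\mu}$. Cauchy's identity gives
\begin{equation}\label{little}
e^{\langle c,\xi\rangle}/\Phi(c)=\sum_\mu\spc_\mu(\xi)s_\mu(c).
\end{equation}
For $c_n=-\sum_it_i^n$, the left side is $\prod_{i<j}(1-t_it_j)\prod_i\det(1-t_i\Theta)^{-1}$. By Littlewood's identity \cite{KT}, $\spc_\mu$ is therefore the irreducible character of $USp(2g)$ with highest weight $\mu$, whenever $\mu$ has at most $g$ parts. By (\ref{little}), the $\spc_\mu$ are also orthonormal under $\Ega$. It follows that
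\begin{equation}\label{DS}
\Esp[ff']=\Ega[ff']\qquad\text{if $f$ and $f'$ have weight at most $g$.}
\end{equation}

If $f$ has weight at most $n$ and $b_1,\dots,b_n$ are bounded complex numbers, then
\begin{equation}\label{hyper}
\|f\|_4\leq C^n\|f\|,\qquad\|f(\cdot+b)\|\leq C^n\|f\|.
\end{equation}
The first bound is hypercontractivity \cite[Chapter 5]{J}. For the second, the Hermite expansion shows that $\partial/\partial\xi_i$ has norm at most $\sqrt n/i$ on these polynomials. So the translation has norm at most $\exp(\sqrt n\sum_{i\leq n}|b_i|/i)$.

\subsection{The random Euler product}
For $\Theta=\Theta_d$, the Euler product gives
\begin{equation}\label{explicit}
\xi_n=q^{-n/2}\sum_{P,j:\ j\deg P=n}(\deg P)\,X_P^j,\qquad X_P=\chi_d(P).
\end{equation}
Under $\Eeu$, define $\xi_n$ by the same formula with independent $X_P$, equal to $0$ with probability $1/(|P|+1)$ and otherwise uniform on $\{\pm1\}$. The terms with $j\geq2$ contribute at most $2$ in absolute value, and $\Eeu e^{sX_P}\leq e^{s^2/2}$. So for real $c$, under both $\Eeu$ and $\Ega$,
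\begin{equation}\label{crude}
\mathbb{E}\,e^{\langle c,\xi\rangle}\leq\exp\sum_n\frac{c_n^2/2+2|c_n|}n.
\end{equation}
Put $t_\mu=\Eeu[\spc_\mu]$. By (\ref{little}) we have a formal power series
\[
A(c):=\frac{\Eeu e^{\langle c,\xi\rangle}}{\Phi(c)}=\sum_\mu t_\mu s_\mu(c)=:\sum_\nu\alpha_\nu c^\nu.
\]

\begin{lem}\label{arith}
For large $q$, we have $\sum_{\nu\neq\emptyset}|\alpha_\nu|q^{|\nu|/8}\ll q^{-1/4}$. In particular, $A(c)=1+O(q^{-1/4})$ if $|c_n|\leq q^{n/8}$ for all $n$, and $|t_\mu|\leq f^\mu q^{-|\mu|/8}$. Moreover $A(z,z,\dots)=A_q(z)$ for $|z|\leq q^{1/8}$.
\end{lem}

\begin{proof}
We work in the Banach algebra of series with norm $\sum|\alpha_\nu|q^{|\nu|/8}$. A prime of degree $n$ contributes the factor $\Eeu\exp\sum_jc_{jn}X_P^j/(jq^{jn/2})$, in which the $j$-th term has norm at most $q^{-3jn/8}$. By the symmetry of $X_P$, the logarithm of this factor is $(c_n^2+c_{2n})/(2q^n)+O(q^{-3n/2})$. There are $q^n/n+O(q^{n/2})$ such primes, so $\log A$ has norm $O(\sum_nq^{-n/4})$. The bound on $t_\mu$ follows from (\ref{frob}). For the last claim take $c_n=zu^n$, note that
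\[
\Phi(c)=(1-u^2)^{-z(z+1)/2}=\prod_P\big(1-u^{2\deg P}/|P|\big)^{-z(z+1)/2},
\]
and let $u\uparrow1$.
\end{proof}

\begin{lem}\label{short}
If $|\nu|=n$, then $\Ear[\xi^\nu]=\Eeu[\xi^\nu]+O(3^nq^{n/2-g})$.
\end{lem}

\begin{proof}
By (\ref{explicit}), $\xi^\nu$ is a combination of values $\chi_d(\mathfrak m)$ with $\deg\mathfrak m=n$, whose coefficients are positive and sum to $q^{n/2}$. Summing over monic squarefree $d$,
\[
\sum_d\chi_d(\mathfrak m)u^{\deg d}=\mathcal{L}(u)(1-qu^2)\prod_{P\mid\mathfrak m}(1-u^{2\deg P})^{-1},
\]
where $\mathcal{L}$ is the $L$-function of $(\cdot/\mathfrak m)$. If $\mathfrak m$ is not a square, $\mathcal{L}$ is a polynomial of degree less than $n$ with inverse roots of modulus at most $\sqrt q$. If $\mathfrak m$ is a square, the series equals $\frac{1-qu^2}{1-qu}\prod_{P\mid\mathfrak m}(1+u^{\deg P})^{-1}$. In both cases it is $O(3^n)$ on $|u|=q^{-1/2}$. We extract the coefficient of $u^{2g+1}$ and divide by $q^{2g+1}-q^{2g}$. The circle contributes $O(3^nq^{-g})$. For a square, the pole at $1/q$ contributes $\prod_{P\mid\mathfrak m}(1+|P|^{-1})^{-1}$, which is the value under $\Eeu$.
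\end{proof}

\subsection{Homological stability}
Let $\dim_N\mu$ be the dimension of the Schur functor $S_\mu(\mathbb{C}^N)$. Apart from Weil's theorem, our only geometric input is the following.

\begin{prop}[\cite{BDPW,MPPRW}]\label{stab}
There is an absolute $\delta>0$ such that, for $q$ and $g$ larger than an absolute constant and every $\mu$ with at most $g$ parts, the values of $\Ear[\spc_\mu]$ in genus $g$ and in genus $g+1$ differ by at most $q^{-\delta g}\dim_{2g+2}\mu$.
\end{prop}

Here is how this form is read off. In \cite[Section 11]{BDPW}, $(1-1/q)\Ear[\spc_\mu]$ is expressed as the alternating trace of Frobenius on the homology groups $H_k$ of the braid group on $2g+1$ strands, with coefficients in the representation $\mu$. The eigenvalues on $H_k$ have modulus at most $q^{-k/2}$, and $\sum_k\dim H_k\leq C^g\dim_{2g}\mu$ by \cite[Lemma 11.3.13]{BDPW}. The stabilization maps commute with Frobenius \cite{BDPW}. They are isomorphisms for $k\leq(2g-34)/34$, whatever $\mu$ is, by \cite[Proposition 1.5]{MPPRW}. The same inputs are isolated in \cite[Section 2]{W}.

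\begin{defn}
A finite sum $F=\sum\widehat F(\mu)\spc_\mu$ of irreducible characters of $USp(2g)$ is \emph{$B$-tame} if $\sum|\widehat F(\mu)|\leq e^{Bg}$, and if $\dim_N\mu\leq e^{BN}$ for all $N\geq g$ whenever $\widehat F(\mu)\neq0$.
\end{defn}

The Edgeworth polynomials of the Euler product are
\[
\rho_n=\sum_{|\mu|\leq n}t_\mu\spc_\mu=\sum_{|\nu|\leq n}\alpha_\nu\,\wick{\xi^\nu}.
\]

\begin{prop}\label{transfer}
There are absolute $c_1,c_2>0$ such that, for large $q$ and $g$, every $(c_1\log q)$-tame function satisfies $\Ear[F]=\Esp[\rho_{g/8}F]+O(q^{-c_2g})$.
\end{prop}

\begin{proof}
Let $\widehat F(\mu)\neq0$. By Lemma \ref{short}, $\Ear[\spc_\mu]$ tends to $t_\mu$ as the genus grows. Summing Proposition \ref{stab} over all genera from $g$ on gives $\Ear[\spc_\mu]=t_\mu+O(q^{-\delta g/2})$, if $c_1$ is small. Next, $f^\mu\leq\dim_N\mu$ for $N\geq|\mu|$. If $|\mu|>g/8$ we take $N=8|\mu|$, and Lemma \ref{arith} gives $|t_\mu|\leq q^{(8c_1-1/8)|\mu|}\leq q^{-g/128}$. We sum these errors using $\sum|\widehat F(\mu)|\leq q^{c_1g}$.
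\end{proof}

Tameness will be checked with the following lemma. Put
\[
\mathcal{E}(n)=n\log(1+g/n)+g\log(1+n/g),\qquad\mathcal{E}(0)=0.
\]

\begin{lem}\label{moves}
Let $\Psi$ be a product of sums of the form $\sum\prod_a\cos(n_a\theta_{k_a})$, each taken over distinct indices $k_a$. Let $n_1,\dots,n_r$ be the list of all its frequencies. Then $\sum|\widehat\Psi(\mu)|\leq g^r$. Every $\mu$ which occurs in $\Psi$ has rank at most $r$, and
\[
\log\dim_N\mu\leq\frac{2N}g\sum_a\mathcal{E}(n_a)\qquad(N\geq g).
\]
\end{lem}

\begin{proof}
In Weyl's formula, the numerator of $\spc_\mu$ is $\det(\sin l_i\theta_k)$ with $l_i=\mu_i+g+1-i$. The rank of $\mu$ is $\#\{i:l_i>g\}$. Multiplying by one of our sums amounts to choosing distinct rows $i_a$ in all possible ways, and replacing $\sin l\theta$ in row $i_a$ by $\frac12(\sin(l+n_a)\theta+\sin(l-n_a)\theta)$. So each frequency moves one $l_i$ by at most $n_a$. This gives the first two claims.

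Each of our sums is, by inclusion--exclusion, a combination of products of single sums $\sum_k\cos n\theta_k$, whose frequencies are obtained by grouping the $n_a$ and adding them with signs. As $\mathcal{E}$ is increasing and subadditive, it suffices to prove the last claim for products of single sums. Each factor then adds or removes a border strip of size at most $n_a$. By the identity $p_n=\sum_k(-1)^{k-1}ke_kh_{n-k}$ and Pieri's rules, a border strip can be added as one horizontal and one vertical strip. If a shape is built from horizontal and vertical strips, then by intersection every smaller shape is built from strips which are no larger. Thus $\mu$ is built from such strips, with sizes $m_i$ satisfying $\sum\mathcal{E}(m_i)\leq2\sum\mathcal{E}(n_a)$. By Pieri's rules, $\dim_N\mu\leq\prod\binom{N+m_i}{m_i}$. Finally,
\[
\log\binom{N+m}m\leq\frac Ng\,\mathcal{E}\Big(\frac{mg}N\Big)\leq\frac Ng\,\mathcal{E}(m).\qedhere
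\]
\end{proof}

\section{Tame approximation of the complex powers of the characteristic polynomial}

We fix $\lambda_0,\Lambda$ and put
\[
\Omega=\{\Re z\geq\lambda_0,\ |z|\leq\Lambda\},\qquad\Omega'=\{\Re z\geq\tfrac34\lambda_0,\ |z|\leq\Lambda+\lambda_0\},\qquad R=2^{\lambda_0}.
\]
Unless they are called absolute, constants may depend on $\lambda_0,\Lambda$ and on the test function $\psi$, but never on $q$ or $g$. We take $q$ and $g$ large. Let $B=\lfloor c_3\log q\rfloor$, where $c_3>0$ is a small absolute constant.

\subsection{Construction}
Let $\beta$ be smooth, even and nonincreasing on $\mathbb{R}_+$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $2^J\leq g<2^{J+1}$ and $K_j=2^{J-j}$. For $j\geq1$ define
\[
S_j=\sum_n\big(\beta(n/2^j)-\beta(n/2^{j-1})\big)\frac{\xi_n}n=-\sum_k\kappa_j(\theta_k),\qquad V_j=S_1+\dots+S_j,
\]
where $\kappa_j(\theta)=2\sum_{n\geq1}(\beta(n/2^j)-\beta(n/2^{j-1}))\cos(n\theta)/n$, and $V_0=0$. Only indices $2^{j-2}<n<2^j$ occur in $S_j$. We have $\kappa_j\geq0$ on $[-2^{-j},2^{-j}]$, and Poisson summation gives
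\begin{equation}\label{kappa}
\kappa_j^{(a)}(\theta)\ll_{a,m}2^{ja}(1+2^j|\theta|)^{-m}\qquad(|\theta|\leq\pi).
\end{equation}
Put $y(\theta)=\log(2-2\cos\theta)+\sum_{j\leq J}\kappa_j(\theta)=-\sum_{j>J}\kappa_j(\theta)$, so that
\begin{equation}\label{factor}
Z^z=e^{zV_J}\prod_ke^{zy(\theta_k)}.
\end{equation}

\begin{lem}\label{LP}
For $z\in\Omega'$ we have $e^{zy}=1+\sum_{i\geq0}\varphi_i$, where $\varphi_i$ is a cosine polynomial of degree at most $2^{J+i}$, holomorphic in $z$, and
\[
\sum_iR^{i+1}|\varphi_i(\theta)|\ll(1+4^J\theta^2)^{-1}\qquad(|\theta|\leq\pi).
\]
\end{lem}

\begin{proof}
We use the variable $t=2^J\theta$. For $|t|\leq2$, the first expression for $y$ shows that $y-2\log|t|$ and each of its derivatives are bounded. For $1\leq|t|\leq2^J\pi$, the second expression and (\ref{kappa}) show that $y$ and each of its derivatives are $O(t^{-2})$. Fix a non-integer $s\in(\lambda_0,\frac32\lambda_0)$. Since $2\Re z>s$, the periodic function $\varphi=e^{zy}-1$ has $C^s$ norm $O(w(t))$ on $[t-1,t+1]$, where $w(t)=(1+\operatorname{dist}(t,2^{J+1}\pi\mathbb{Z}))^{-2}$.

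Define $\varphi_0$ by multiplying the Fourier coefficients of $\varphi$ by $\beta(n/2^J)$, and $\varphi_i$ by multiplying them by $\beta(n/2^{J+i})-\beta(n/2^{J+i-1})$. For $i\geq1$ this is convolution with $2^ik(2^i\,\cdot)$, where $k$ is a Schwartz function whose moments all vanish. Subtracting the Taylor polynomial of $\varphi$ at $t$, and using $w(t-u)\leq w(t)(1+|u|)^2$, we get $\varphi_i\ll2^{-si}w$. The same bound holds for $i=0$, and $2^s>R$.
\end{proof}

Let $\exp_\ell(s)=\sum_{i<\ell}s^i/i!$, $m_j=\lceil K_j^{3/4}\rceil$ and $\ell_j=Bm_j$. Our approximation of $Z^z$ is
\begin{equation}\label{F}
F_z=Q\prod_{j=1}^J\exp_{\ell_j}(zS_j),\qquad Q=\sum_{m\leq B}[t^m]\prod_k\Big(1+\sum_it^{i+1}\varphi_i(\theta_k)\Big),
\end{equation}
where $[t^m]$ denotes the coefficient of $t^m$. The frequency $2^ig$ is charged only $i+1$ in $Q$. This allows frequencies up to $g$ times a power of $q$, and is the source of the power saving.

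\begin{lem}\label{tame}
If $c_3$ is small enough, $F_z$ is $(c_1\log q)$-tame.
\end{lem}

\begin{proof}
We expand $F_z$ and apply Lemma \ref{moves}. We have $\mathcal{E}(2^j)\ll gK_j^{-1}\log(2K_j)$ for $j\leq J$, and $\mathcal{E}(2^{J+i})\ll(i+1)g$. So in each term
\[
\sum_a\mathcal{E}(n_a)\ll Bg+Bg\sum_jK_j^{-1/4}\log(2K_j)\ll Bg,
\]
with absolute constants. Also $\sum\ell_j\ll Bg^{3/4}$, and the Fourier coefficients of $\varphi_i$ have absolute sum $O(2^ig)$. Hence $\sum|\widehat F_z(\mu)|\leq(Cg^2)^B(Cg)^{\sum\ell_j}\leq e^{Bg}$ for large $g$.
\end{proof}

\subsection{Pointwise estimates}
Put $N_j=\sum_k(1+4^j\theta_k^2)^{-1}$. Summing a geometric series shows that, for a suitable absolute $C$, the cosine polynomial
\begin{equation}\label{uj}
u_j(\theta)=C4^{-j}\Big|\sum_{0\leq n<2^j}e^{-n/2^j}e^{\i n\theta}\Big|^2
\end{equation}
satisfies $2\leq(1+4^j\theta^2)u_j(\theta)\ll1$ on $[-\pi,\pi]$. Its coefficients are $O(2^{-j})$. Therefore $N_j\ll K_j+|U_j|$, where $U_j$ is $\sum_ku_j(\theta_k)$ without its constant term. Both $S_j$ and $U_j$ are real linear forms in $(\xi_n)_{n<2^j}$ with coefficients $O(2^{-j})$.

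Let $K_*\geq16$ be a large constant, and let $J_0$ be the last index with $K_{J_0}\geq K_*$. Call $j$ \emph{good} if $|S_j|$ and $|U_j|$ are at most $K_j^{2/3}$. Let $j_*=j_*(\Theta)$ be the largest $j\in[0,J_0]$ such that $1,\dots,j$ are all good. For $j=j_*$ we have, with absolute constants,
\begin{equation}\label{above}
N_J\leq N_j\ll K_j,\qquad\max_{i>j}|S_i|\ll K_j,\qquad\sum_{i>j}S_i^+\ll K_j.
\end{equation}
The last bound holds because $\kappa_i^-(\theta)\ll(4^i\theta^2)^{-1}\mathbf{1}_{|\theta|>2^{-i}}$, and the sum of these quantities over $i>j$ is $O((1+4^j\theta^2)^{-1})$.

\begin{lem}\label{point}
For $z\in\Omega'$ and $j=j_*$,
\[
|F_ze^{-zV_j}|\leq e^{CK_j},\qquad|(F_z-Z^z)e^{-zV_j}|\leq R^{-B}e^{CK_j}.
\]
The first bound remains true if some of the indices $i$ are removed from both the product (\ref{F}) and the sum $V_j$.
\end{lem}

\begin{proof}
If $|a_i|\leq A_i$ and $|a_i'-a_i|\leq R^{-B}A_i\delta_i$, then both $|\prod a_i'|$ and $R^B|\prod a_i'-\prod a_i|$ are at most $\prod A_i(1+\delta_i)$. We apply this to the factors of (\ref{factor}) and (\ref{F}), using
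\begin{equation}\label{taylor}
|\exp_\ell(s)-e^s|\leq e^{(\Re s)^+}|s|^\ell/\ell!.
\end{equation}

For $i\leq j$ we first divide by $e^{zS_i}$. We can then take $A_i=1$ and $\delta_i=2^{-m_i}e^{(2R+1)|zS_i|}$. These $\delta_i$ have a bounded sum, because the indices are good.

For $i>j$ we take $A_i=e^{CS_i^+}$ and $\delta_i=(CK_j/\ell_i)^{\ell_i}$. By (\ref{above}), $\prod A_i\leq e^{CK_j}$. Each dyadic interval contains $O(1)$ of the $\ell_i$, so $\sum\log(1+\delta_i)\ll K_j$, uniformly in $B$.

Finally, by Lemma \ref{LP} and (\ref{above}), $|\prod_ke^{zy(\theta_k)}|$ and $R^B|Q-\prod_ke^{zy(\theta_k)}|$ are both at most $\prod_k(1+\sum_iR^{i+1}|\varphi_i(\theta_k)|)\leq e^{CK_j}$. The last claim holds because every $A_i$ is at least $1$.
\end{proof}

We shall prove Theorems \ref{moments} and \ref{local} together. For this we define a functional $\I$ acting on functions of $z$, and a normalization $\N$, in two ways.

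\emph{Case I.} $\I$ is evaluation at a point of $\Omega$ with real part $\lambda$. We put $\sigma(x)=1$ and $\N=g^{\lambda(\lambda+1)/2}$.

\emph{Case II.} $\I a=\int a(\lambda+\i\tau)e^{-\i\tau v}\widehat\psi(\tau)\,\d\tau$, where $\widehat\psi\in C_c^2$ and $\lambda+\i\operatorname{supp}\widehat\psi\subset\Omega$. We put $\N=g^{\lambda(\lambda+1)/2}/\sqrt{\log g}$ and
\[
\sigma(x)=\int_0^1e^{-\tau+\i\tau(x-v)}\d\tau,\qquad\text{so that}\quad|\sigma(x)|\asymp(1+|x-v|)^{-1}.
\]

In both cases, $\I(a(z)e^{zx})\ll e^{\lambda x}|\sigma(x)|^2\sup_{\Omega'}|a|$ for real $x$ and holomorphic $a$. In Case II this follows from two integrations by parts and Cauchy's estimates. So Lemma \ref{point} gives
\begin{equation}\label{major}
\I(z^iF_z)\ll C^i\,\W,\qquad\I(F_z-Z^z)\ll R^{-B}\,\W,
\end{equation}
where
\[
\W=K_{j_*}^{K_{j_*}/200}\,e^{\lambda V_{j_*}}|\sigma(V_{j_*})|^2.
\]

\subsection{Averages of the majorant}

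\begin{lem}\label{harper}
\begin{enumerate}
\item We have $\Ear[\W]\ll\N$. If $f$ has weight at most $n\leq g/8$, then $\Esp[|f|\W]\ll C^n\|f\|\,\N$.
\item For real $a_i$ with $|a_i|\leq2\Lambda$, the function $K_{j_*}^{K_{j_*}/200}\exp(\sum_{i\leq j_*}a_iS_i)$ has mean $O(g^C)$ under $\Ear$ and under $\Esp$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a polynomial majorant.} Let $D_j=\prod_{i\leq j}\exp_{m_i}(\lambda S_i/2)$ in Case I, and in Case II let
\[
D_j=\int_0^1e^{-\tau-\i\tau v}\prod_{i\leq j}\exp_{m_i}\big((\lambda/2+\i\tau)S_i\big)\,\d\tau.
\]
By (\ref{taylor}), $|e^{-s}\exp_m(s)-1|\leq2^{-m}e^{3|s|}$. Together with one integration by parts and Cauchy's estimate in Case II, this gives, for all real values of the $\xi_n$,
\begin{equation}\label{Dj}
|e^{-\lambda V_j/2}D_j-\sigma(V_j)|\ll|\sigma(V_j)|\Big(\prod_{i\leq j}\big(1+2^{-m_i}e^{C|S_i|}\big)-1\Big).
\end{equation}
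If $K_*$ is large, it follows that $e^{\lambda V_j}|\sigma(V_j)|^2\ll|D_j|^2$ for $j=j_*$.

For $j<J_0$ write $K=K_{j+1}$, and put
\[
Y_j=(K^{-2/3}S_{j+1})^{K/8}+(K^{-2/3}U_{j+1})^{K/8}.
\]
The exponent $K/8$ is even. Put $Y_{J_0}=1$. Then $Y_{j_*}\geq1$, and hence
\[
\W\ll\sum_{j\leq J_0}K_j^{K_j/200}|D_j|^2Y_j.
\]
The polynomial $D_j$ has weight $O(gK_*^{-1/4})$, and $Y_j$ has weight at most $g/8$. So each summand has weight at most $g/4$. The absolute sum of its coefficients is at most $C^g$, since the factor $K^{-K/12}$ in $Y_j$ absorbs $K_j^{K_j/200}$. By Lemma \ref{short}, replacing $\Ear$ by $\Eeu$ costs $O(1/g)$ in total. By (\ref{DS}), replacing $\Esp$ by $\Ega$ costs nothing, even after multiplication by $|f|^2$. In view of the Cauchy--Schwarz inequality, it remains to prove that
\begin{equation}\label{goal}
\mathbb{E}\big[|f|^2|D_j|^2Y_j\big]\ll C^n\|f\|^2\,\N\,e^{CK_j}K_j^{-K_j/96}
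\end{equation}
under $\Ega$, and under $\Eeu$ when $f=1$ and $n=0$.

\emph{Step 2: reduction to exponentials.} We use $x^{2k}\leq(2k/t)^{2k}(e^{tx}+e^{-tx})$ with $t=\sqrt K$. For $j<J_0$, this bounds $Y_j$ by $K^{-K/48}$ times a sum of four terms $e^{\pm tU}$, with $U\in\{S_{j+1},U_{j+1}\}$. For $j=J_0$ the number $K_j$ is bounded, and we take $U=0$. By (\ref{Dj}),
\[
|D_j|^2\ll e^{\lambda V_j}|\sigma(V_j)|^2\prod_{i\leq j}\big(1+3\cdot2^{-m_i}(e^{CS_i}+e^{-CS_i})\big).
\]
After expansion we have to average terms $|f|^2|\sigma(V_j)|^2e^{\langle c,\xi\rangle}$, with coefficients $\prod_{i\in I}3\cdot2^{-m_i}$, where
\[
\langle c,\xi\rangle=\lambda V_j+\sum_{i\in I}\pm CS_i\pm tU.
\]
Each $\xi_k$ occurs in at most two of the $S_i$. So $c_k\ll1+K_j^{3/2}k/g$, and
\[
\Phi(c)\ll g^{\lambda(\lambda+1)/2}\,C^{|I|}e^{CK_j}.
\]
Since $\prod_i(1+C2^{-m_i})\ll1$, it suffices to bound each average by a constant times $C^{n+|I|}\|f\|^2\N e^{CK_j}$.

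\emph{Step 3: the averages.} Suppose that $K_j>g^{1/3}$ or $n>g^{1/4}$. Then $|\sigma|\leq1$, Cauchy--Schwarz, (\ref{hyper}) and (\ref{crude}) give the bound $C^n\|f\|^2g^Ce^{CK_j}$. This suffices, because $g^C\ll e^{n+K_j}\N$.

Otherwise $c_k\ll k$ for all $k$, and $c_k\ll1$ for $k\leq n$. Moreover, the part of $V_j$ with indices $k>n$ has Gaussian variance $\gg\log g$. Under $\Ega$, the Cameron--Martin formula turns the average into
\[
\Phi(c)\,\Ega\big[|f(\xi+c)|^2|\sigma(V_j+\mathrm{const})|^2\big].
\]
In Case II, integrating first over $(\xi_k)_{k>n}$ gains a factor $(\log g)^{-1/2}$. We conclude with (\ref{hyper}). Under $\Eeu$, Lemma \ref{arith} gives
\[
\big|\Eeu e^{\langle c,\xi\rangle+\i\tau V_j}\big|\ll\big|\Ega e^{\langle c,\xi\rangle+\i\tau V_j}\big|\leq\Phi(c)\,g^{-\tau^2/4}\qquad(|\tau|\leq1).
\]
We take $\tau=0$ in Case I. In Case II we expand $|\sigma|^2$ and integrate over $\tau\in[-1,1]$. This proves (\ref{goal}), and with it (1).

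For (2), repeat Steps 1 and 2 in Case I with $a_iS_i$ in place of $\lambda S_i$, and use (\ref{crude}) for every $j$.
\end{proof}

\section{Proofs of Theorems \ref{moments}, \ref{local} and \ref{modg}}

\subsection{The terms of high order}
Proposition \ref{transfer} leads us to $\Esp[\rho_{g/8}F_z]$. For $|\nu|=n$ we have $\|\wick{\xi^\nu}\|\leq\sqrt{n!}$, by (\ref{frob}), with equality for $\nu=(1^n)$. The decay $q^{-n/8}$ of the coefficients $\alpha_\nu$ compensates for this only while $n$ is at most a power of $q$. The next lemma replaces the factorial by an exponential, and this is what makes our results uniform in $g$.

\begin{lem}\label{tail}
If $1\leq n=|\nu|\leq g/8$, then $\Esp\big[\wick{\xi^\nu}\,\I F_z\big]\ll(CB^5)^n\,\N$.
\end{lem}

\begin{proof}
Let $j_1$ be the largest $j\geq0$ with $K_j\geq B^5$, or $0$ if there is none. Let $j_2=\min(j_1,\lceil\log_2n\rceil+1)$. Write $F_z=DD'H$, where $D$ collects the factors of (\ref{F}) with $j\leq j_2$, and $D'$ those with $j_2<j\leq j_1$. The polynomial $DD'$ has weight $O(gB^{-1/4})$, which is at most $g/2$, and $D'$ depends only on $(\xi_k)_{k>n}$.

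Each term of $H$ has $O(B^{19/4})$ frequencies. By Lemma \ref{moves}, the characters in $H$ therefore have rank at most $r=B^5$. By Lemmas \ref{point} and \ref{harper}(2), $\Esp|H|^2\ll g^C$. So the polynomial $h=\sum_{|\mu|\leq g}\widehat H(\mu)\spc_\mu$ satisfies $\|h\|\ll g^C$. By (\ref{DS}),
\begin{equation}\label{toga}
\Esp[fF_z]=\Ega[fDD'h]\qquad\text{if $f$ has weight at most $n$.}
\end{equation}

Let $b$ be a bounded complex sequence with finite support. Write $\xi=(\xi-b)+b$ and use (\ref{frob}). With $\nu'$ running over the subsets of the parts of $\nu$, we get
\[
\wick{\xi^\nu}=\sum_{\nu'}b^{\nu\setminus\nu'}\sum_{|\mu|=|\nu'|}a_{\nu'\mu}\,\spc_\mu(\xi-b).
\]
Let $f_b$ be the part of this sum in which $\mu$ has rank at most $r$. By (\ref{rank}) and (\ref{hyper}), $\|f_b\|\leq(Cr)^n$. We claim that
\begin{equation}\label{kill}
\Ega\big[\wick{\xi^\nu}\,e^{\langle b,\xi\rangle}D'h\big]=\Ega\big[f_b\,e^{\langle b,\xi\rangle}D'h\big].
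\end{equation}
Indeed, let $|\mu|\leq n$ and $\operatorname{rank}\mu>r$. By the Cameron--Martin formula,
\[
\Ega\big[\spc_\mu(\xi-b)e^{\langle b,\xi\rangle}D'h\big]=\Phi(b)\,\Ega\big[\spc_\mu(\xi)D'(\xi+b)\,h(\xi+b)\big].
\]
As $\spc_\mu$ and $D'$ involve disjoint variables, $\spc_\mu D'(\cdot+b)=\wick{s_\mu\widetilde D}$ for some polynomial $\widetilde D$. This is a combination of $\spc_{\mu'}$ with $\mu'\supset\mu$, all of rank greater than $r$. On the other hand, a translate of a Schur function is a combination of Schur functions of smaller shapes. So $h(\cdot+b)$ involves only ranks at most $r$. The expectation vanishes by orthogonality, which proves (\ref{kill}).

Next we use the identity
\[
\exp_\ell(s)=e^s-\frac1{2\pi\i}\oint_{|w|=2}\frac{e^{ws}\,\d w}{w^\ell(w-1)}.
\]
It shows that $D=e^{zV_{j_2}}+\int e^{\langle b,\xi\rangle}\,m(\d b)$, where $m$ is a complex measure carried by uniformly bounded sequences supported in $[1,g]$. The total variation of $m$ is $O(2^{-\ell_{j_2}})$, and $\ell_{j_2}\geq(g/8n)^{3/4}$. Let $f_z$ denote $f_b$ for the sequence with $\langle b,\xi\rangle=zV_{j_2}$. By (\ref{toga}), (\ref{kill}) and H\"older's inequality with exponents $4,4,2$,
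\begin{align*}
\Esp\big[(\wick{\xi^\nu}-f_z)F_z\big]&=\int\Ega\big[(f_b-f_z)\cdot e^{\langle b,\xi\rangle}D'\cdot h\big]\,m(\d b)\\
&\ll(Cr)^ng^C2^{-(g/8n)^{3/4}}\ll(C'r)^n/g.
\end{align*}
Here we used $|D'|\leq\prod_j(e^{CS_j}+e^{-CS_j})$ with (\ref{crude}), and then $n+(g/n)^{3/4}\geq g^{3/7}$.

Finally, $f_z=\sum_{i\leq n}z^if^{(i)}$, with $\|f^{(i)}\|\leq(Cr)^n$ by Cauchy's estimate. By (\ref{major}) and Lemma \ref{harper}(1),
\[
\Esp[\I(f_zF_z)]=\sum_{i\leq n}\Esp\big[f^{(i)}\,\I(z^iF_z)\big]\ll(Cr)^n\N.\qedhere
\]
\end{proof}

\subsection{The main term}
Let $n_0=\min(q^{1/8},g/8)$. By Lemma \ref{arith}, for $n\leq n_0$,
\begin{equation}\label{head}
\Big(\sum_{|\mu|=n}t_\mu^2\Big)^{1/2}\leq\sum_{|\nu|=n}|\alpha_\nu|\,\|\wick{\xi^\nu}\|\leq q^{-n/8}\sqrt{n!}\leq q^{-n/16}.
\end{equation}

\begin{lem}\label{main}
For $z\in\Omega$, $\Esp[\rho_{n_0}Z^z]=M_g(z)\big(A_q(z)+O(q^{-1/16}g^{-1}+q^{-\lambda_0})\big)$.
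\end{lem}

\begin{proof}
We need the following integral of Selberg type:
\begin{equation}\label{kadell}
\frac{\Esp[\spc_\mu Z^z]}{M_g(z)}=\spc_\mu(\mathrm{Id})\prod_{(i,j)\in\mu}\frac{j-i-z}{2g+1+z+j-i}.
\end{equation}
By the formulas of Weyl and Andr\'eief, the numerator is, up to a factor independent of $\mu$, the determinant of the numbers
\[
\frac2\pi\int_0^\pi\sin l\theta\,\sin\theta\,(2-2\cos\theta)^a\,\d\theta=\frac{(-1)^{l-1}\,2l\,\Gamma(2a+2)}{\Gamma(a+2+l)\,\Gamma(a+2-l)},
\]
with $l=l_i$ and $a=z+j-1$, for $1\leq i,j\leq g$. We remove the factor $(-1)^ll/(\Gamma(z+g+1+l)\Gamma(z+g+1-l))$ from each row. Column $j$ is then a polynomial of degree $g-j$ in $l^2$, so a Vandermonde determinant in the $l_i^2$ remains. Dividing by the case $\mu=\emptyset$ and using Weyl's dimension formula gives (\ref{kadell}).

Let $|\mu|=n\leq g/8$, and let $h_{ij}$ be the hook lengths. Then $\spc_\mu(\mathrm{Id})=\prod(2g+O(n))/h_{ij}$ by \cite{EK}, and $s_\mu(z,z,\dots)=\prod(j-i-z)/h_{ij}$. So (\ref{kadell}) equals $s_\mu(z,z,\dots)(1+O(C^n/g))$. By Cauchy's identity,
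\[
\sum_{|\mu|=n}|s_\mu(z,z,\dots)|^2=[t^n](1-t)^{-|z|^2}\leq C^n.
\]
By (\ref{head}) and Cauchy--Schwarz, the errors add up to $O(q^{-1/16}/g)$. The main terms add up to the part of weight at most $n_0$ of $A(z,z,\dots)$. By Lemma \ref{arith}, this is $A_q(z)+O((Cq^{-1/8})^{n_0})$, and $n_0$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{moments}}
We treat both cases. By Lemma \ref{tame} and Proposition \ref{transfer},
\[
\Ear[\I F_z]=\Esp[\rho_{g/8}\,\I F_z]+O(q^{-c_2g}).
\]
By Lemmas \ref{arith} and \ref{tail}, replacing $\rho_{g/8}$ by $\rho_{n_0}$ changes the right side by at most a constant times
\[
\sum_{n>q^{1/8}}(CB^5q^{-1/8})^n\N\ll q^{-\lambda_0}\N.
\]
We now replace $F_z$ by $Z^z$ on both sides. By (\ref{major}), Lemma \ref{harper}(1) and (\ref{head}), the error is at most a constant times
\[
R^{-B}\N\sum_{n\leq n_0}(Cq^{-1/16})^n\ll q^{-c\lambda_0}\N,\qquad c=c_3\log2.
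\]
Finally we apply Lemma \ref{main}. Since $|M_g(\lambda+\i\tau)|\ll g^{\lambda(\lambda+1)/2-\tau^2/2}$, we obtain
\begin{equation}\label{final}
\Ear[\I L^z]=\I\Big(M_g(z)\big(A_q(z)+O(q^{-1/16}g^{-1})\big)\Big)+O(q^{-c\lambda_0}\N).
\end{equation}
In Case I this is Theorem \ref{moments}.\qed

\subsection{Proof of Theorem \ref{local}}
We use (\ref{final}) in Case II, with $\lambda_0=\lambda$ and $\Lambda$ large. Then $\I L^z=L^\lambda\psi(\log L-v)$, and for $z=\lambda+\i\tau$,
\[
g^{z(z+1)/2}e^{-\i\tau v}=g^{\lambda(\lambda+1)/2}g^{-\tau^2/2}.
\]
The function $\widehat\psi(\tau)A_q(z)M(z)$ is Lipschitz in $\tau$, uniformly in $q$, and $2\pi\widehat\psi(0)=\int\psi$. Part (1) follows from Proposition \ref{KS} by evaluating the Gaussian integral.

For (2), let $\psi_0(x)=e^{-\lambda x}\mathbf{1}_{[\log a,\log b]}(x)$. The probability in question equals $e^{-\lambda v}\Ear[L^\lambda\psi_0(\log L-v)]$, and $e^{-\lambda v}g^{\lambda(\lambda+1)/2}=g^{-\lambda^2/2}$.

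For each $\varepsilon>0$ there are functions $\psi_-\leq\psi_0\leq\psi_+$, admissible in (1), with $\int(\psi_+-\psi_-)<\varepsilon$. To see this, first enclose $\psi_0$ between two Schwartz functions which are close in $L^1$. Approximate these, in the Schwartz topology, by functions with compactly supported Fourier transforms. Then restore the inequalities by adding or subtracting a small multiple of the admissible function $|\sigma(x+v)|^4\asymp(1+|x|)^{-4}$.

We apply (1) to $\psi_\pm$, use $A_q(\lambda)\to1$, and let $\varepsilon\to0$.\qed

\subsection{Small values and the proof of Theorem \ref{modg}}
The saving in Theorem \ref{moments} disappears as $\Re z\to0$. We recover it by analytic continuation, for which we need a bound on the lower tail.

\begin{lem}\label{small}
There are absolute constants $a\in(0,1)$ and $C$ such that, for large $q$ and $g$,
\[
\Par(L\leq e^{-s})\leq Cg^Ce^{-as}\qquad(0\leq s\leq B).
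\]
\end{lem}

\begin{proof}
Take $\lambda_0=\Lambda=1$. Let $\Delta$ be the number of pairs $(k,i)$ with $i\geq0$ and $\theta_k\leq2^{-J-i}$. The description of $y$ in the proof of Lemma \ref{LP} gives
\[
-\log Z\leq(CN_J-V_J)+2\Delta.
\]
By (\ref{above}), $CN_J-V_J\leq-V_j+C'K_j\log K_j$ for $j=j_*$. So for small $a$, Lemma \ref{harper}(2) gives $\Ear e^{2a(CN_J-V_J)}\ll g^C$. It remains to show that $\Par(\Delta\geq m)\ll2^{-m/4}$ for integers $1\leq m\leq B$.

With the polynomials (\ref{uj}) we have
\[
\mathbf{1}_{\Delta\geq m}\leq\Psi:=[t^m]\prod_k\Big(1+\sum_{i\geq0}t^{i+1}u_{J+i}(\theta_k)\Big).
\]
As for $Q$, Lemma \ref{moves} shows that $\Psi$ is $(c_1\log q)$-tame, and that its characters have rank at most $B$. By Lemma \ref{arith} and (\ref{rank}), the sum of $|t_\mu|$ over all such partitions is bounded. Proposition \ref{transfer} therefore gives
\[
\Ear[\Psi]\ll\Esp[\Psi^2]^{1/2}+q^{-c_2g}.
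\]
Put $u=\sum_i2^{(i+1)/4}u_{J+i}$. Then $\Psi\leq2^{-m/4}\prod_k(1+u(\theta_k))$, and $\int_0^\pi(2u+u^2)\ll1/g$. Under Haar measure the angles are determinantal, with kernel $\frac2\pi\sum_{l\leq g}\sin l\theta\sin l\theta'$. By Hadamard's inequality,
\[
\Esp\prod_k(1+u(\theta_k))^2\leq\exp\Big(g\int_0^\pi(2u+u^2)\Big)\ll1.\qedhere
\]
\end{proof}

We can now prove Theorem \ref{modg}. Let $\mathcal{K}\subset\{|z|\leq T\}$. For $\Re z\geq1$ the estimate follows from Theorem \ref{moments}, since $A_q(z)=1+O(q^{-1/4})$. For the remaining points, consider
\[
\Upsilon(z)=\Ear[L^z;\,L>e^{-B}]-M_g(z)
\]
on the rectangle $-a/2\leq\Re z\leq1$, $|\operatorname{Im}z|\leq T+1$. This function is holomorphic. It is $O(g^C)$ on the whole rectangle, by Lemma \ref{small} and the bound $\Ear[L]\ll g$. On the right edge it is $O(gq^{-c''})$ for some $c''>0$, by Theorem \ref{moments}.

The harmonic measure of the right edge is bounded below on the set $0\leq\Re z<1$, $|\operatorname{Im}z|\leq T$. By the two-constants theorem, $\Upsilon(z)\ll g^Cq^{-c'}$ on this set, with $c'=c'(T)>0$. There the event $0<L\leq e^{-B}$ contributes $O(g^Ce^{-aB})$, by Lemma \ref{small}. This proves the estimate of Theorem \ref{modg}, and the limit follows from Proposition \ref{KS}.\qed

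\begin{thebibliography}{99}
\bibitem{AK1} J.~C. Andrade and J.~P. Keating, \emph{The mean value of $L(1/2,\chi)$ in the hyperelliptic ensemble}, J. Number Theory 132 (2012).
\bibitem{AK} J.~C. Andrade and J.~P. Keating, \emph{Conjectures for the integral moments and ratios of $L$-functions over function fields}, J. Number Theory 142 (2014).
\bibitem{AB} L.-P. Arguin and E. Bailey, \emph{Large deviation estimates of Selberg's central limit theorem and applications}, Int. Math. Res. Not. (2023).
\bibitem{BDPW} J. Bergstr\"om, A. Diaconu, D. Petersen and C. Westerland, \emph{Hyperelliptic curves, the scanning map, and moments of families of quadratic $L$-functions}, arXiv:2302.07664.
\bibitem{DL} P. Darbar and A. Lumley, \emph{Selberg's central limit theorem for quadratic Dirichlet $L$-functions over function fields}, arXiv:2105.10863.
\bibitem{EK} N. El Samra and R.~C. King, \emph{Dimensions of irreducible representations of the classical Lie groups}, J. Phys. A 12 (1979).
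\bibitem{FMN} V. F\'eray, P.-L. M\'eliot and A. Nikeghbali, \emph{Mod-$\phi$ convergence: normality zones and precise deviations}, Springer, 2016.
\bibitem{F1} A. Florea, \emph{The second and third moment of $L(1/2,\chi)$ in the hyperelliptic ensemble}, Forum Math. 29 (2017).
\bibitem{F2} A. Florea, \emph{The fourth moment of quadratic Dirichlet $L$-functions over function fields}, Geom. Funct. Anal. 27 (2017).
\bibitem{H} A.~J. Harper, \emph{Sharp conditional bounds for moments of the Riemann zeta function}, arXiv:1305.4618.
\bibitem{JKN} J. Jacod, E. Kowalski and A. Nikeghbali, \emph{Mod-Gaussian convergence: new limit theorems in probability and number theory}, Forum Math. 23 (2011).
\bibitem{J} S. Janson, \emph{Gaussian Hilbert spaces}, Cambridge University Press, 1997.
\bibitem{KaSa} N.~M. Katz and P. Sarnak, \emph{Random matrices, Frobenius eigenvalues, and monodromy}, Amer. Math. Soc., 1999.
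\bibitem{KS} J.~P. Keating and N.~C. Snaith, \emph{Random matrix theory and $L$-functions at $s=1/2$}, Comm. Math. Phys. 214 (2000).
\bibitem{KT} K. Koike and I. Terada, \emph{Young-diagrammatic methods for the representation theory of the classical groups of type $B_n$, $C_n$, $D_n$}, J. Algebra 107 (1987).
\bibitem{KN} E. Kowalski and A. Nikeghbali, \emph{Mod-Gaussian convergence and the value distribution of $\zeta(1/2+it)$ and related quantities}, J. London Math. Soc. 86 (2012).
\bibitem{Mac} I.~G. Macdonald, \emph{Symmetric functions and Hall polynomials}, 2nd ed., Oxford University Press, 1995.
\bibitem{MPPRW} J. Miller, P. Patzt, D. Petersen and O. Randal-Williams, \emph{Uniform twisted homological stability}, arXiv:2402.00354.
\bibitem{NY} A. Nikeghbali and M. Yor, \emph{The Barnes G function and its relations with sums and products of generalized Gamma convolution variables}, Electron. Commun. Probab. 14 (2009).
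\bibitem{R} M. Radziwi\l\l, \emph{Large deviations in Selberg's central limit theorem}, arXiv:1108.5092.
\bibitem{Sa} W. Sawin, \emph{A refined random matrix model for function field $L$-functions}, preprint, 2024.
\bibitem{So} K. Soundararajan, \emph{Moments of the Riemann zeta function}, Ann. of Math. 170 (2009).
\bibitem{W} V.~Y. Wang, \emph{Notes on zeta ratio stabilization}, arXiv:2402.01214.
\end{thebibliography}

\end{document}
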